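\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NL}{\mathcal{L}}
\newcommand{\HK}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathtt{x}}
\newcommand{\edgesolver}{\texttt{EdgeSolver}}
\newcommand{\greensolver}{\texttt{GreensSolver}}
\newcommand{\localsolver}{\textsc{Local Linear Solver}}

\begin{document}
\mainmatter

\title{Solving Local Linear Systems with Boundary Conditions Using Single
Random Walk Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Solving Local Linear Systems with Single Steps}
\institute{}
\maketitle

\begin{abstract}
We give a short analysis of a solver for a Laplacian linear system with a
boundary condition on a connected set $S$ of $s\geq 2$ vertices in an
unweighted graph. The solver takes single random walk steps from the vertices
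of $S$, records the edges it sees, and solves the resulting system. Given the
degrees and the boundary edges, and with unit-cost arithmetic, it attains
relative error $\gamma$ with probability at least $1-\gamma$. After one pass
over the boundary edges, it uses $O(\gamma^{-1}s^2\log(s\gamma^{-1}))$ steps
and $O(s^3)$ further operations. This implies the error, probability and time
bounds in the main theorem of Chung and Simpson on local linear systems. The
proof consists of a union bound and one application of the maximum principle.
Some change to their algorithm is necessary: we show by an example that their
theorem is false for the algorithm they specify.

\medskip\noindent\textbf{Keywords:} local algorithms, graph Laplacian,
boundary conditions, maximum principle, heat kernel pagerank
\end{abstract}

\section{Introduction}
Many equilibrium problems on a network fix the values at some vertices and ask
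for the values at the others. In a resistor network, the terminals are held at
given voltages, and every other voltage settles at the average of its
neighbors. In a group of agents forming opinions, a few agents never change
their minds, and the others repeatedly average the opinions around them.

Either equilibrium solves a linear system in the graph Laplacian, and the
fixed values form a boundary condition. The inverse of such a system is a
discrete Green's function~\cite{cy}. Solving linear systems by random walks
goes back to von Neumann and Ulam (see~\cite{fl}), and Laplacian systems can be
solved in time nearly linear in the size of the whole graph~\cite{st}. More
recent sublinear-time algorithms estimate one coordinate, or one linear
functional, of the solution of a well-conditioned diagonally dominant system
(\cite{akp,kwy}).

Our subject is the local problem posed by Chung and Simpson~\cite{cs}. A
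connected set $S$ of $s$ vertices is given in a graph on $n$ vertices, together
with a boundary vector $b$ whose entries may have either sign. We want the
solution $x_S$ on all of $S$, with no assumption on the degrees or the
condition number. The main theorem of~\cite{cs}, Theorem~7 there, concerns an
algorithm \greensolver\ with parameters $0<\gamma,\epsilon<1$. It asserts that,
with probability at least $1-\gamma$, the output $\out$ satisfies
\begin{equation}\label{eq:cserror}
\norm{x_S-\out}
=O\big(\gamma(\norm{b_1}+\norm{x_S})+\epsilon\norm{b_2}_1\big),
\end{equation}
where $b_1$ and $b_2$ are two scalings of the right-hand side, defined in
Section~\ref{sec:system}. It also asserts that the running time is
\begin{equation}\label{eq:cstime}
O\big(\gamma^{-2}\epsilon^{-3}s^3\log^2(s^3\gamma^{-1})\log n\big),
\end{equation}
plus preprocessing time linear in the number of boundary edges. The argument
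in~\cite{cs} writes the Green's function as an integral of the heat kernel,
discretizes the integral, samples the sum by means of a matrix concentration
inequality, and estimates each sample by random walks, using Chernoff and
Poisson tail bounds. We know of no other proof, and of no published correction.

In this paper we obtain \eqref{eq:cserror} and \eqref{eq:cstime} without any of
these tools. Repeated steps from a vertex of small degree soon reveal all of
its edges. The only edges that stay hidden therefore join two vertices of large
degree, and the maximum principle shows that such edges hardly affect the
solution.

\subsection{A Summary of the Main Results}
We first point out that Theorem~7 of~\cite{cs} cannot be proved for
\greensolver\ itself. On a family of trees of maximum degree three, that
algorithm returns the zero vector with probability tending to one, and
\eqref{eq:cserror} fails (Proposition~\ref{prop:comb}). What we prove is that
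all the guarantees of the theorem hold for a different algorithm, which has the
same inputs and the same access to the graph.

This algorithm is called \edgesolver. For a connected set $S$ with $s\geq2$, in
the model of Section~\ref{sec:system}, Theorem~\ref{thm:main} gives
\[
\norm{x_S-\out}\leq\gamma\norm{x_S}
\]
with probability at least $1-\gamma$, in time
$O(\gamma^{-1}s^2\log(s\gamma^{-1})+s^3)$ after the same preprocessing. These
bounds imply \eqref{eq:cserror} and \eqref{eq:cstime} for every $\epsilon$.
They have no additive error term and do not depend on $n$.

Chung and Simpson also give an intermediate algorithm, \localsolver, which uses
$\gamma^{-2}\log(s\gamma^{-1})$ exact heat kernel pagerank vectors
\cite[Theorem~4]{cs}. It fails on the same trees. Theorem~\ref{thm:heat}
repairs it, using $O(\gamma^{-1}\log(s\gamma^{-1}))$ exact vectors and no
randomness. The main theorem does not depend on this result.

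The ingredients are classical. Learning a Markov chain from single steps and
then solving the learned system is the model-based, or plug-in, method of
reinforcement learning; see~\cite{ks}. Bounding an error by a comparison
function and the maximum principle is Gerschgorin's method for difference
equations~\cite{ger}. The geometric grid in Theorem~\ref{thm:heat} is taken
from Beylkin and Monz\'on~\cite{bm} and Sachdeva and Vishnoi~\cite{sv}, whose
finer analyses need even fewer terms. No result from these papers, or
from~\cite{cs}, is assumed below.

\subsection{Organization}
Section~\ref{sec:prelims} sets up the problem and proves the maximum principle.
Section~\ref{sec:missing} bounds the effect of missing edges, and
Section~\ref{sec:solver} presents \edgesolver\ and finishes the proof of the
main theorem. The last two sections can be read separately:
Section~\ref{sec:heat} treats heat kernel pagerank, and
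Section~\ref{sec:example} contains the counterexample.

\section{Basic Definitions and Facts}\label{sec:prelims}
Throughout, $G=(V,E)$ is a connected simple graph on $n$ vertices with
adjacency matrix $A$, degrees $d_v$ and diagonal degree matrix $D$. We put
\[
L=D-A,\qquad \NL=D^{-1/2}LD^{-1/2},\qquad P=D^{-1}A.
\]
For $S\subset V$, a subscript $S$ restricts a vector or matrix to $S$. In
particular, $D_S$ holds the degrees in $G$. We write $E(S)$ for the set of
edges inside $S$, $\partial(S)$ for the set of edges leaving $S$, and
$\delta(S)$ for the set of their ends outside $S$. The norm $\norm{\cdot}$ is
Euclidean, $\one_U$ is the indicator vector of $U$, and logarithms are natural.
Inequalities and absolute values of vectors and matrices are taken entrywise.

\subsection{Laplacian Linear System}\label{sec:system}
Let $b\in\R^V$. Following~\cite{cs}, a set $S$ is \emph{$b$-boundable} if it
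induces a connected subgraph, $b$ vanishes on $S$, and $b$ is nonzero somewhere
on $\delta(S)$. The \emph{local solution} $x_S$ is the restriction to $S$ of
the vector $x$ with
\[
x(v)=\sum_{u\sim v}\frac{x(u)}{\sqrt{d_ud_v}}\quad(v\in S),
\qquad x(v)=b(v)\quad(v\notin S).
\]
Define column vectors $b_1,b_2\in\R^S$ by
\[
b_2(v)=\sum_{u\in\delta(S),\,u\sim v}\frac{b(u)}{\sqrt{d_u}},
\qquad b_1=D_S^{-1/2}b_2 .
\]
Separating the neighbors of $v$ inside $S$ from those outside turns the
defining equations into $\NL_Sx_S=b_1$. Equivalently,
\begin{equation}\label{eq:system}
L_Sh=b_2,\qquad\text{where } h=D_S^{-1/2}x_S .
\end{equation}
If $s=|S|=1$, then $x_S=b_1$ and there is nothing to solve. From now on we
assume $s\geq 2$.

An algorithm is given $S$ and the list $\partial(S)$. In constant time it can
look up a degree or an entry of $b$, locate a vertex in $S$ or find that it is
absent, perform an operation on real numbers, or take a \emph{random walk
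step}, which returns an independent uniform neighbor of a given vertex.
\greensolver\ uses all of these operations. Our algorithm sees the edges of
$E(S)$ only through random walk steps.

\subsection{The Maximum Principle}
For $F\subseteq E(S)$, let $A_F$ be the adjacency matrix of the graph $(S,F)$,
and let
\[
L_F=D_S-A_F .
\]
Thus $L_{E(S)}=L_S$, and removing an edge from $F$ leaves the diagonal
unchanged. The following standard fact shows in particular that $x_S$ exists
and is unique.

\begin{lemma}\label{lem:max}
If $S$ is $b$-boundable and $F\subseteq E(S)$, then $L_F$ is invertible and
$L_F^{-1}\geq 0$.
\end{lemma}

\begin{proof}
From any vertex of $S$, a random walk has a positive probability of leaving $S$
within $s$ steps. Hence every row sum of $P_S^{\,s}$ is less than $1$, and
$\sum_{k\geq0}P_S^{\,k}$ converges. Since $0\leq D_S^{-1}A_F\leq P_S$, the
nonnegative series $\sum_{k\geq 0}(D_S^{-1}A_F)^kD_S^{-1}$ also converges, and
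its sum is $L_F^{-1}$. \qed
\end{proof}

\section{Solving Local Laplacian Linear Systems with Missing Edges}
\label{sec:missing}
We now compare $x_S$ with the solution obtained when some edges between
vertices of large degree are left out.

\begin{lemma}\label{lem:missing}
Let $S$ be $b$-boundable and let $K>s$. Suppose that $F\subseteq E(S)$ contains
every edge of $E(S)$ having an end of degree at most $K$. Then
$\out=D_S^{1/2}L_F^{-1}b_2$ satisfies
\[
\norm{x_S-\out}\leq\frac{s}{K-s}\,\norm{x_S}.
\]
\end{lemma}

\begin{proof}
Let $U=\{v\in S:d_v>K\}$ and $z=h-L_F^{-1}b_2$, so that
$x_S-\out=D_S^{1/2}z$. By \eqref{eq:system} we have $L_Fz=(A_S-A_F)h$. The
matrix $A_S-A_F$ has entries $0$ and $1$ and vanishes outside $U\times U$.
Therefore
\begin{equation}\label{eq:residual}
|L_Fz|\leq\mu\one_U,\qquad\text{where }
\mu=\sum_{u\in U}\frac{|x_S(u)|}{\sqrt{d_u}}\leq\sqrt{s/K}\,\norm{x_S}
\end{equation}
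by the Cauchy--Schwarz inequality.

We compare $z$ with $\varphi(v)=\min\{1,K/d_v\}$. A vertex $v$ has at most
$\min\{d_v,s\}$ neighbors in $(S,F)$, and $\varphi\leq1$ at each of them. So
\begin{equation}\label{eq:barrier}
(L_F\varphi)(v)\geq\min\{d_v,K\}-\min\{d_v,s\}\geq(K-s)\one_U(v).
\end{equation}
By \eqref{eq:residual} and \eqref{eq:barrier},
$L_F\big(\frac{\mu}{K-s}\varphi\pm z\big)\geq0$. Lemma~\ref{lem:max} now gives
$|z|\leq\frac{\mu}{K-s}\varphi$. Finally $\sqrt{d_v}\,\varphi(v)\leq\sqrt K$,
so for each $v\in S$,
\[
|x_S(v)-\out(v)|=\sqrt{d_v}\,|z(v)|\leq\frac{\mu\sqrt K}{K-s}
\leq\frac{\sqrt s}{K-s}\,\norm{x_S}.
\]
Squaring and summing over the $s$ vertices proves the lemma. \qed
\end{proof}

\section{The \edgesolver\ Algorithm}\label{sec:solver}
The algorithm takes enough steps from each vertex to find the edges required by
Lemma~\ref{lem:missing}. It records only which edges were seen, and not how
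often.

\begin{algorithm}[ht]
\caption{\edgesolver$(G,b,S,\gamma)$}
\textbf{input:} graph $G$, vector $b\in\R^V$, $b$-boundable set $S$, parameter
$0<\gamma<1$.\\
\textbf{output:} an approximation $\out$ of the local solution $x_S$.
\begin{algorithmic}[1]
\State compute $b_2$ from the edges of $\partial(S)$
\State $K\gets s+s/\gamma$,\quad $q\gets\lceil K\log(s^2/\gamma)\rceil$,\quad
$F\gets\emptyset$
\For{each $v\in S$, repeated $q$ times}
  \State take one random walk step from $v$, arriving at $u$
  \State \textbf{if} $u\in S$ \textbf{then} add $\{u,v\}$ to the set $F$
\EndFor
\State solve $L_F\,g=b_2$ by Gaussian elimination
\State \Return $\out=D_S^{1/2}g$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $b\in\R^V$, let $S$ be a $b$-boundable set of size $s\geq2$, and let
$0<\gamma<1$. In the model of Section~\ref{sec:system}, \edgesolver\ has the
following properties.
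\begin{enumerate}
\item[(i)] With probability at least $1-\gamma$, its output satisfies
$\norm{x_S-\out}\leq\gamma\norm{x_S}$.
\item[(ii)] It takes $O(\gamma^{-1}s^2\log(s\gamma^{-1}))$ random walk steps.
Its running time is $O(\gamma^{-1}s^2\log(s\gamma^{-1})+s^3)$, plus
$O(|\partial(S)|)$ for preprocessing.
\end{enumerate}
In particular, it satisfies \eqref{eq:cserror} and \eqref{eq:cstime} for every
$0<\epsilon<1$.
\end{theorem}

\begin{proof}
An edge of $E(S)$ with an end $v$ of degree at most $K$ is missed by all $q$
steps from $v$ with probability
\[
(1-1/d_v)^q\leq e^{-q/K}\leq\gamma/s^2 .
\]
There are fewer than $s^2$ such edges, so with probability at least $1-\gamma$
all of them are in $F$. Since $s/(K-s)=\gamma$, Lemma~\ref{lem:missing}
gives~(i).

For (ii), computing $b_2$ takes one pass over $\partial(S)$. With $F$ stored as
an $s\times s$ array, each of the
$sq=O(\gamma^{-1}s^2\log(s\gamma^{-1}))$ steps takes constant time. The matrix
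$L_F$ is invertible by Lemma~\ref{lem:max}, and Gaussian elimination takes $s$
rounds of $O(s^2)$ operations.

The bound in (i) implies \eqref{eq:cserror}. The bound in (ii) implies
\eqref{eq:cstime}, because $\epsilon^{-3}$, $\log(s^3\gamma^{-1})$ and $\log n$
all exceed $1$. \qed
\end{proof}

\section{A Local Linear Solver with Heat Kernel Pagerank}\label{sec:heat}
The \emph{Dirichlet heat kernel} is $\HK_{S,t}=e^{-t\NL_S}$, and the
\emph{Dirichlet heat kernel pagerank} of $f\in\R^S$ is
$\rho_{S,t,f}=f^Te^{-t(I-P_S)}$. Since $I-P_S=D_S^{-1/2}\NL_SD_S^{1/2}$, we
have
\[
\HK_{S,t}b_1=D_S^{-1/2}\rho_{S,t,b_2}^T .
\]
Each term of the sum below is thus given by one pagerank vector. \localsolver\
draws its times uniformly from a long interval. We place them geometrically
instead, as in~\cite{bm,sv}.

\begin{theorem}\label{thm:heat}
Let $S$ be $b$-boundable with $s\geq2$, and let $0<\gamma<1$. Put
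$\eta=\gamma/3$ and $t_j=\eta(1+\eta)^j$, and let $J$ be the least integer with
$t_J\geq s^3\log(1/\eta)$. Then $J=O(\gamma^{-1}\log(s\gamma^{-1}))$ and
\[
\Big\lVert x_S-\sum_{j=0}^{J-1}\eta t_j\,\HK_{S,t_j}b_1\Big\rVert
\leq\gamma\norm{x_S}.
\]
\end{theorem}

\begin{proof}
The bound on $J$ follows from $\log(1+\eta)\geq\eta/2$.

We next check that the eigenvalues of $\NL_S$ lie in $[s^{-3},2]$. Extend
$f\in\R^S$ by zero, and let
\[
Q=f^TL_Sf=\sum_{\{u,v\}\in E}(f(u)-f(v))^2 .
\]
Clearly $Q\leq2\sum_vd_vf(v)^2$. Cauchy--Schwarz along a path of at most $s$
edges from $v$ to $\delta(S)$ gives $f(v)^2\leq sQ$. In the sum
$\sum_vd_vf(v)^2$, the edges of $E(S)$ therefore contribute at most
$s(s-1)\cdot sQ$, and those of $\partial(S)$ contribute at most $Q$. So
$\sum_vd_vf(v)^2\leq s^3Q$, as required.

Since $b_1=\NL_Sx_S$, the sum in the theorem equals $\sigma(\NL_S)x_S$, where
$\sigma(\lambda)=\sum_{j=0}^{J-1}\eta t_j\lambda e^{-\lambda t_j}$. We have
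$\eta t_j=t_{j+1}-t_j=(1+\eta)(t_j-t_{j-1})$, and $e^{-\lambda t}$ decreases in
$t$. Hence for $\lambda\in[s^{-3},2]$,
\[
1-3\eta\leq e^{-\lambda t_0}-e^{-\lambda t_J}
=\int_{t_0}^{t_J}\lambda e^{-\lambda t}\,\mathrm{d}t
\leq\sigma(\lambda)
\leq(1+\eta)\int_0^\infty\lambda e^{-\lambda t}\,\mathrm{d}t=1+\eta .
\]
As $\NL_S$ is symmetric, $I-\sigma(\NL_S)$ has spectral norm at most
$3\eta=\gamma$. \qed
\end{proof}

\section{An Example Illustrating the Failure of Uniform Sampling}
\label{sec:example}
We recall the two algorithms of~\cite{cs}. Both set
\[
T=s^3\log(s^3\gamma^{-1}),\qquad r=\gamma^{-2}\log(s\gamma^{-1}),
\]
and draw $t_1,\dots,t_r$ uniformly from
$\{\gamma,2\gamma,\dots,\lfloor T/\gamma\rfloor\gamma\}$. \localsolver\ returns
$\frac Tr\sum_i\HK_{S,t_i}b_1$. \greensolver\ replaces the term at time $t$ by
an estimate made from $O(\epsilon^{-3}\log n)$ random walks starting in $S$.
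Each walk has $\min\{k,2t\}$ steps, where $k$ is Poisson with mean $t$, and a
walk that leaves $S$ contributes nothing.

Let $G$ be the \emph{comb} formed from a path $S=\{v_1,\dots,v_s\}$ by
attaching a leaf $w_i$ to each $v_i$, and let $b=\one_{\{w_1\}}$. Then $S$ is
$b$-boundable, $n=2s$, $b_2=\one_{\{v_1\}}$ and $b_1=b_2/\sqrt2$.

\begin{proposition}\label{prop:comb}
Fix $0<\gamma,\epsilon<1$ and let $s\to\infty$. On the comb, with probability
$1-o(1)$, \greensolver\ returns the zero vector and \localsolver\ returns a
vector of norm $o(\norm{x_S})$. Consequently Theorems~4 and~7 of~\cite{cs} are
false as stated, whatever the implied constants.
\end{proposition}

\begin{proof}
The first term of the series in Lemma~\ref{lem:max} gives $x_S\geq b_1$. Hence
$\norm{b_1}\leq\norm{x_S}$ and $\norm{b_2}_1\leq\sqrt2\,\norm{x_S}$.

Each step from a vertex of $S$ leaves $S$ with probability at least $1/3$.
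However $2t$ is rounded, a walk of \greensolver\ at time $t$ therefore stays in
$S$ with probability at most
\[
\mathbb{E}\big[(2/3)^k\big]+(2/3)^{2t-1}
=e^{-t/3}+\tfrac32(4/9)^t\leq\tfrac52e^{-t/3}.
\]
Since $\sum_{j\geq1}e^{-\gamma j/3}\leq3/\gamma$, the average of this bound
over $t$ is $O(1/T)$. There are $O(\log^2s)$ walks in all. So with probability
$1-O(T^{-1}\log^2s)$ every walk leaves $S$, and the output is zero.

The row sums of $P_S$ are at most $2/3$, so the eigenvalues of $\NL_S$ are at
least $1/3$ and $\norm{\HK_{S,t}b_1}\leq e^{-t/3}\norm{b_1}$. With probability
$1-O(rT^{-1}\log T)$, every $t_i$ is at least $6\log T$. The output of
\localsolver\ then has norm at most $T\cdot T^{-2}\norm{b_1}\leq\norm{x_S}/T$.

Both algorithms thus have error $(1-o(1))\norm{x_S}$ with probability $1-o(1)$.
Theorem~7 of~\cite{cs} promises the error \eqref{eq:cserror}, and Theorem~4
promises the same without the $\epsilon$ term, each with probability at least
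$1-\gamma$. On the comb these bounds are at most $C(\gamma+\epsilon)\norm{x_S}$
for an absolute constant $C$. Choosing $\gamma$ and $\epsilon$ with
$C(\gamma+\epsilon)<1/2$ gives a contradiction. \qed
\end{proof}

The gap can be located in the proof of Lemma~3 of~\cite{cs}. The last line of
the tail estimate there drops a factor $\norm{\mathbb{E}(\mathbb{Y})}$ from the
exponent, and on the comb this factor is $O(1/T)$.

\paragraph{\normalfont\textbf{General remarks.}}
A direct solution is affordable because the time bound \eqref{eq:cstime} is
already cubic in $s$. If adjacency lists may be scanned, one can read $E(S)$ in
time $O(s^2+|\partial(S)|)$ and find $x_S$ exactly by elimination. The role of
Lemma~\ref{lem:missing} is to show that random walk steps alone suffice, in a
number that does not depend on the degrees. \edgesolver\ stores an $s\times s$
matrix, whereas \greensolver\ stores only vectors of length $s$. Space is not
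part of the theorem in~\cite{cs}, and we do not address whether its bounds can
be met with $O(s)$ working space.

\end{document}
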